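# An elementary proof of asymptotic efficiency for an indirect approach to continuous-time system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time model of prescribed relative degree can be obtained by fitting a discrete-time output-error model, converting it to continuous time, and projecting its parameters. González, Rojas and Welsh deduced the consistency and asymptotic efficiency of this estimator from the theory of indirect prediction error methods. This paper gives a short proof of their theorem from first principles. The setting is a stable system of known order, zero-order hold sampling without aliasing of the poles, Gaussian white output noise, a persistently exciting open-loop input of finite power, and a global least squares fit over a compact set of stable models with the true one in its interior. An exact factorisation of the output error reduces the analysis to one Gaussian tail bound followed by deterministic estimates.

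## I. Introduction

Physical systems usually evolve in continuous time (CT), while the data used to identify them are sampled. The indirect approach to CT identification fits a discrete-time (DT) model by the prediction error method (PEM) [1] and then undoes the sampling. The resulting model generally has relative degree one, whatever is known about the system.

González, Rojas and Welsh [2] remedied this with a covariance-weighted projection. Their main result [2, Theorem 4.1] states that the projected estimate is consistent and asymptotically efficient. Their proof is brief because it calls on the uniqueness of the $z\to s$ transformation [3], the invariance of maximum likelihood, and the theorem on indirect PEM [4]. The last of these can be replaced by the classical minimum distance calculation [5], [6]. Either way, the argument rests on the general asymptotic theory of PEM or nonlinear least squares [1, Chs. 8–9], [7]. That theory needs a uniform law of large numbers for the cost, an analysis of the limiting cost, convergence of the Hessian, and a central limit theorem for the gradient.

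In this paper we show that this machinery can be dispensed with. The change in the model output caused by a change of parameters is *exactly* its linearisation passed through one scalar filter. Since a filter is a combination of delays, a bound on finitely many Gaussian variables controls the noise over the whole model set. Two comparisons of the cost then locate the PEM estimate, and the cost is never differentiated. Under Assumptions A1–A4 below, which are the hypotheses of [2] with the usual conditions for PEM written out, we find that the final error is almost surely within $o(N^{-1/2})$ of a Gaussian vector whose covariance is exactly the Cramér–Rao bound. Beyond elementary facts, we use only the inverse function theorem and the Borel–Cantelli lemma.

The individual ingredients have precedents. Comparing the cost at the estimate and at the true parameter gives the basic inequality of least squares [8]. The closest use of it is by Stamouli, Ziemann and Pappas [9], who assume a quadratic identifiability condition and obtain risk bounds for PEM that are optimal up to constant factors. Here the corresponding condition follows from the factorisation. Our second comparison is a standard device for M-estimators [10, Ch. 5], and the closing matrix identity is that of minimum distance estimation. Ratios of true and estimated denominators, and Sylvester matrices, also appear in the analysis of instrumental variable methods [11], [12]. The contribution is their combination into a short, complete proof.

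Section II states the problem and Section III describes the estimator. Section IV contains the factorisation and the proof of the theorem, and Section V concludes.

## II. Problem formulation

Consider the CT models

$$
G(s)=\frac{P(s)}{Q(s)}=\frac{\beta_{n-1}s^{n-1}+\dots+\beta_0}{s^n+\alpha_{n-1}s^{n-1}+\dots+\alpha_0},
$$

with parameter vector $\theta_c=[\beta_{n-1}\ \dots\ \beta_0\ \ \alpha_{n-1}\ \dots\ \alpha_0]^\top$. The true system $G_0=P_0/Q_0$ has parameter $\theta_c^0$. Fix $1\le r\le n$, and let $T=[\,0\ \ \mathrm I_{2n-r+1}]$ be the matrix that deletes the first $r-1$ entries of $\theta_c$. A model has relative degree at least $r$ if and only if $\theta_c=T^\top T\theta_c$.

The system starts at rest and is driven through a zero-order hold (ZOH) of period $h$. We collect $N$ samples of the input, the noise-free output and the noise in $u,y,e\in\mathbb R^N$, and we measure $y_m=y+e$. Let $S$ be the $N\times N$ matrix that delays a signal by one sample, and put $U=[Su\ \ S^2u\ \dots\ S^{2n}u]$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive constants, independent of $N$, that may change from line to line.

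- **A1.** $G_0$ is stable, has relative degree at least $r$, and has order exactly $n$, that is, $P_0$ and $Q_0$ are coprime. Its poles lie in $\Omega=\{s:|\mathrm{Im}\,s|<\pi/h\}$.
- **A2.** The noise samples are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.
- **A3.** The input is a given sequence of finite power that is persistently exciting of order $2n$: for large $N$, $cN\,\mathrm I\preceq U^\top U\preceq CN\,\mathrm I$.

Random inputs and nonzero initial states are covered by Remark 4.2.

Let $\Phi$ be the $N\times 2n$ Jacobian of the noise-free model output with respect to $\theta_c$, evaluated at $\theta_c^0$. By A2, the Fisher information for the free parameters $T\theta_c$ is

$$
\mathcal I_N=\sigma^{-2}\,T\Phi^\top\Phi T^\top .
$$

An estimator $\tilde\theta_c$ that satisfies the relative degree constraint is *asymptotically efficient* if

$$
\mathcal I_N^{1/2}\,T(\tilde\theta_c-\theta_c^0)\to\mathcal N(0,\mathrm I)\quad\text{in distribution.}\tag{1}
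$$

When $\mathcal I_N/N$ converges, as it does for quasi-stationary inputs, this is the usual statement that the error scaled by $\sqrt N$ has a Gaussian limit whose covariance is the asymptotic Cramér–Rao bound [12].

## III. The indirect approach with a prescribed relative degree

The DT models are

$$
H=\frac BA=\frac{b_{n-1}z^{-1}+\dots+b_0z^{-n}}{1+a_{n-1}z^{-1}+\dots+a_0z^{-n}},
$$

with $\theta_d=[b_{n-1}\ \dots\ b_0\ \ a_{n-1}\ \dots\ a_0]^\top$ and output $\hat y(\theta_d)\in\mathbb R^N$. The ZOH equivalent of $G$ is the DT model whose step response consists of the samples of the step response of $G$. If $(\mathsf A,\mathsf b,\mathsf c)$ is the controllable canonical realisation of $G$, it is given by

$$
z^nA=\det(z\mathrm I-\mathrm e^{\mathsf Ah}),\qquad H=\mathsf c\,(z\mathrm I-\mathrm e^{\mathsf Ah})^{-1}\int_0^h\mathrm e^{\mathsf At}\mathsf b\,\mathrm dt .
$$

This defines a smooth map $\theta_d=f(\theta_c)$, under which each root $p$ of $Q$ becomes the root $\mathrm e^{ph}$ of $z^nA$. We write $\theta_d^0=f(\theta_c^0)$, $H_0=B_0/A_0$ and $J=f'(\theta_c^0)$. The first stage of the method is PEM.

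- **A4.** The estimate $\hat\theta_d$ is a measurable global minimiser of $V(\theta_d)=\|y_m-\hat y(\theta_d)\|^2$ over a compact set $\mathcal D$. This set has $\theta_d^0$ in its interior, and on it all roots of $z^nA$ lie in the open unit disc.

The second stage is the $z\to s$ transformation: $\hat\theta_c$ is the solution of $f(\hat\theta_c)=\hat\theta_d$ whose denominator has all its roots in $\Omega$.

For the third stage, let $\hat\Psi$ be the Jacobian of $\hat y$ at $\hat\theta_d$. The standard covariance estimate for PEM is

$$
\hat\Sigma_d=\hat\sigma^2(\hat\Psi^\top\hat\Psi)^{-1},\tag{2}
$$

where the value of $\hat\sigma^2>0$ will be immaterial. Let $\hat J$ be $f'$ evaluated at either $T^\top T\hat\theta_c$ or $\hat\theta_c$, and set $\hat\Sigma_c^{-1}=\hat J^\top\hat\Sigma_d^{-1}\hat J$. The estimator of [2] minimises $(\hat\theta_c-\theta)^\top\hat\Sigma_c^{-1}(\hat\theta_c-\theta)$ subject to $\theta=T^\top T\theta$. By the normal equations, it is

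$$
\tilde\theta_c=\Pi(\hat\Sigma_c^{-1})\,\hat\theta_c,\qquad \Pi(M)=T^\top(TMT^\top)^{-1}TM.\tag{3}
$$

The Cholesky formula [2, Eq. (9)] expresses the same minimiser. If some stage is undefined we set $\tilde\theta_c=0$. The proof will show that, almost surely, this happens for only finitely many $N$.

For $\delta=\theta_d-\theta_d^0$, subtracting two fractions gives

$$
H-H_0=\frac{L_\delta}{AA_0},\qquad L_\delta=(B-B_0)A_0-(A-A_0)B_0.\tag{4}
$$

Here $L_\delta$ is a combination of $z^{-1},\dots,z^{-2n}$ that depends linearly on $\delta$. In particular, the derivative of $H$ at $\theta_d^0$ in the direction $\delta$ is $L_\delta/A_0^2$.

The next lemma is the classical fact that sampling without aliasing loses no information (cf. [3]), in the form that we need.

**Lemma 3.1.** *Under A1, the matrix $J$ is invertible and $\delta\mapsto L_\delta$ is injective. The $z\to s$ transformation is well defined and smooth near $\theta_d^0$, with value $\theta_c^0$ and derivative $J^{-1}$ at that point.*

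*Proof.* We first note that a nonzero strictly proper rational function with poles in $\Omega$ has a nonzero ZOH equivalent. Its step response is a nontrivial combination of functions $t^j\mathrm e^{pt}$ with $p\in\Omega$. Distinct $p\in\Omega$ give distinct nonzero numbers $\mathrm e^{ph}$, so the sampled sequences $(kh)^j(\mathrm e^{ph})^k$ are linearly independent.

The derivative of $G$ at $\theta_c^0$ in a direction $v\neq0$ is $(P_vQ_0-Q_vP_0)/Q_0^2$, where $P_v$ and $Q_v$ have degree less than $n$ and are not both zero. It is nonzero because $P_0$ and $Q_0$ are coprime. Differentiation in the parameters commutes with sampling, since the step response is $\frac1{2\pi \mathrm i}\oint G(s)\mathrm e^{st}s^{-1}\mathrm ds$ over a fixed large circle. The ZOH equivalent of this derivative is therefore $L_{Jv}/A_0^2$, and so $L_{Jv}\ne0$. Hence the square matrix $J$ is invertible and $\delta\mapsto L_\delta$ is injective.

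Finally, $f$ is injective on the open set where the roots of $Q$ lie in $\Omega$. Indeed, the numbers $\mathrm e^{ph}$ determine $Q$, and the first paragraph, applied to a difference of two models, shows that $H$ then determines $P$. The inverse function theorem gives the last claim. ∎

## IV. Exact factorisation of the output error

A causal filter $K=\sum_{j\ge0}k_jz^{-j}$ acts on $\mathbb R^N$ as the matrix $\sum_{j<N}k_jS^j$, which we also denote by $K$. Products of filters correspond to products of matrices. The norm $\|K\|_1=\sum_j|k_j|$ is submultiplicative, and $\|Kx\|\le\|K\|_1\|x\|$.

Let $\Psi$ be the Jacobian of $\hat y$ at $\theta_d^0$, so that $\Psi\delta=A_0^{-2}L_\delta u$ and $\Phi=\Psi J$. Applying (4) to the input gives the identity on which the proof rests:

$$
\boxed{\ \hat y(\theta_d)-y=F\,\Psi\delta,\qquad F=A_0/A.\ }\tag{5}
$$

All the nonlinearity is in the scalar filter $F$. By compactness, the roots of $z^nA$ have modulus at most some $\lambda<1$ throughout $\mathcal D$. Writing $1/A$ as a product of $n$ geometric series gives $\|1/A\|_1\le(1-\lambda)^{-n}$. Since $F-1=(A_0-A)/A$, we have, uniformly on $\mathcal D$,

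$$
\|F\|_1\le C,\qquad\|F^{-1}\|_1\le C,\qquad\|F-1\|_1\le C\|\delta\|.\tag{6}
$$

The linear factor is $\Psi\delta=A_0^{-2}U\ell_\delta$, where $\ell_\delta$ is the coefficient vector of $L_\delta$. The filters $A_0^{2}$ and $A_0^{-2}$ have finite norm, and $\delta\mapsto\ell_\delta$ is injective by Lemma 3.1. Thus A3 gives, for large $N$ and all $\delta\in\mathbb R^{2n}$,

$$
c\sqrt N\,\|\delta\|\le\|\Psi\delta\|\le C\sqrt N\,\|\delta\|.\tag{7}
$$

It remains to bound the noise. Put $\varepsilon=N^{-1/2}\log N$. By A2 and (7), the $2nN$ entries of the row vectors $e^\top S^j\Psi$, $0\le j<N$, are zero-mean Gaussian with variance at most $CN$. The probability that one of these vectors has norm above $N\varepsilon$ is therefore at most $4nN\exp(-c\log^2N)$, which is summable in $N$. By the Borel–Cantelli lemma and the triangle inequality, almost surely for all large $N$,

$$
\|e^\top K\Psi\|\le N\varepsilon\,\|K\|_1\quad\text{for every causal filter }K.\tag{8}
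$$

In particular, (8) holds for filters that depend on the data.

### A. Properties of the estimator

We can now prove the main theorem of [2].

**Theorem 4.1.** *Under A1–A4, the estimator (3) with the covariance estimate (2) is strongly consistent and asymptotically efficient. More precisely, almost surely,*

$$
\tilde\theta_c-\theta_c^0=T^\top\xi_N+O\big(N^{-3/4}\log^{3/2}N\big),\tag{9}
$$

*where $\xi_N=(T\Phi^\top\Phi T^\top)^{-1}T\Phi^\top e$ has exactly the distribution $\mathcal N(0,\mathcal I_N^{-1})$.*

*The estimator remains consistent in probability and asymptotically efficient if (2) is replaced by any consistent covariance estimate, that is, a symmetric $\hat\Sigma_d$ with $N[\hat\Sigma_d-\sigma^2(\Psi^\top\Psi)^{-1}]\to0$ in probability.*

*Proof.* Fix a noise realisation for which (8) holds for all large $N$. By (5), the cost is $V(\theta_d^0+\delta)=\|e-F\Psi\delta\|^2$. Let $\hat\delta=\hat\theta_d-\theta_d^0$.

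*Step 1: comparison with the true parameter.* Expand $V(\hat\theta_d)\le V(\theta_d^0)=\|e\|^2$ and use (6)–(8), with $F$ evaluated at $\hat\theta_d$:

$$
cN\|\hat\delta\|^2\le\|F\Psi\hat\delta\|^2\le2e^\top F\Psi\hat\delta\le CN\varepsilon\|\hat\delta\|.
$$

Hence $\hat\delta=O(\varepsilon)$.

*Step 2: comparison with linear least squares.* The minimiser of $\|e-\Psi\delta\|^2$ is $\delta^*=(\Psi^\top\Psi)^{-1}\Psi^\top e$. It is $O(\varepsilon)$ by (7) and (8), so $\theta_d^0+\delta^*\in\mathcal D$ for large $N$. For $\delta$ equal to $\hat\delta$ or $\delta^*$, with the corresponding $F$, put $w=(F-1)\Psi\delta$. By (6)–(8), $\|w\|=O(\sqrt N\varepsilon^2)$ and $e^\top w=O(N\varepsilon^3)$. Thus, at both points,

$$
V(\theta_d^0+\delta)=\|e-\Psi\delta-w\|^2=\|e-\Psi\delta\|^2+O(N\varepsilon^3).
$$

Pythagoras' theorem and $V(\hat\theta_d)\le V(\theta_d^0+\delta^*)$ now give

$$
\|\Psi(\hat\delta-\delta^*)\|^2=\|e-\Psi\hat\delta\|^2-\|e-\Psi\delta^*\|^2\le CN\varepsilon^3 .
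$$

By (7), $\hat\delta=\delta^*+O(\varepsilon^{3/2})$. Lemma 3.1 and $\Phi=\Psi J$ then yield

$$
\hat\theta_c-\theta_c^0=J^{-1}\hat\delta+O(\varepsilon^2)=(\Phi^\top\Phi)^{-1}\Phi^\top e+O(\varepsilon^{3/2}).\tag{10}
$$

In particular, $\hat\theta_c-\theta_c^0=O(\varepsilon)$.

*Step 3: projection.* Let $W=\Phi^\top\Phi/N$ and $\hat W=\hat J^\top\hat\Psi^\top\hat\Psi\hat J/N$. Either choice of $\hat J$ equals $J+O(\varepsilon)$, because $f$ is smooth and $T^\top T\theta_c^0=\theta_c^0$. The columns of $\hat\Psi$ are $A^{-1}S^iu$ and $-BA^{-2}S^iu$, $1\le i\le n$, evaluated at $\hat\theta_d$. Since $A^{-1}=FA_0^{-1}$, (6) and A3 give $\|\hat\Psi-\Psi\|=O(\sqrt N\varepsilon)$. Hence $\hat W=W+O(\varepsilon)$.

By (7) and the invertibility of $J$, both $W$ and $\hat W$ eventually lie in a compact convex set $\{c\,\mathrm I\preceq M\preceq C\,\mathrm I\}$, on which the smooth map $\Pi$ is Lipschitz. Also, $\Pi(M)$ fixes $\theta_c^0$ and is unchanged by scaling $M$. Therefore

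$$
\begin{aligned}
\tilde\theta_c-\theta_c^0&=\Pi(\hat W)(\hat\theta_c-\theta_c^0)\\
&=\Pi(\Phi^\top\Phi)(\Phi^\top\Phi)^{-1}\Phi^\top e+O(\varepsilon^{3/2})\\
&=T^\top\xi_N+O(\varepsilon^{3/2}),
\end{aligned}
$$

which is (9). The first line is $O(\varepsilon)$, which proves strong consistency. The vector $\xi_N$ is a deterministic linear function of $e$, so it is zero-mean Gaussian with covariance $\sigma^2(T\Phi^\top\Phi T^\top)^{-1}=\mathcal I_N^{-1}$. Since $\|\mathcal I_N^{1/2}\|=O(\sqrt N)$ and $\sqrt N\varepsilon^{3/2}\to0$, (1) follows.

For any other consistent covariance estimate, take $\hat W=\sigma^2\hat\Sigma_c^{-1}/N$. Then $\hat W-W\to0$ in probability, and hence $\Pi(\hat W)-\Pi(W)\to0$ in probability. The leading term of (10) has zero mean and covariance $O(1/N)$, so $\sqrt N(\hat\theta_c-\theta_c^0)$ is bounded in probability. The last display therefore holds with remainder $o_p(N^{-1/2})$, which gives both consistency and (1). ∎

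**Remark 4.1.** Suppose that $W\to\bar W$. By (10) and (9), the asymptotic covariances of $\hat\theta_c$ and $T\tilde\theta_c$ are $\sigma^2\bar W^{-1}$ and $\sigma^2(T\bar WT^\top)^{-1}$. This is the covariance relation [2, Eq. (10)].

**Remark 4.2.** A random input that is independent of the noise and satisfies A3 almost surely is handled by conditioning on it. A nonzero initial state adds an exponentially decaying sequence $d$ to $e$. Row $k$ of $\Psi$ does not depend on $N$ and has norm $O(\sqrt k)$ by (7), so $\|d^\top S^j\Psi\|\le C$ for all $j$ and $N$. Thus (8) holds for $e+d$ up to a factor of two, the leading terms in (9) and (10) change by $O(1/N)$, and the theorem is unaffected.

**Remark 4.3.** As observed in [2], the condition on the sampling frequency can be relaxed. The proof uses only that $\Omega$ is an open set, containing $0$ and the true poles, on which $s\mapsto\mathrm e^{sh}$ is injective. Any such set may be used to define the $z\to s$ transformation. Repeated poles are allowed throughout.

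## V. Conclusions

Under A1–A4, the consistency and asymptotic efficiency of the estimator of González, Rojas and Welsh follow from the factorisation (5), one Gaussian tail bound and two comparisons of the least squares cost. Neither the theorem on indirect PEM nor the general asymptotic theory of PEM is needed. For the standard covariance estimate, the same argument gives the almost sure expansion (9), whose leading term has the Cramér–Rao covariance exactly.
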